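# Exponential sensitivity to the data of cyclic dual block methods with three or more blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic dual block method (Dykstra's algorithm) computes the proximal map of a sum of $m$ convex functions. That map is nonexpansive, and we ask how the $n$th iterate depends on the data. For $m\ge3$, the worst-case Lipschitz constant of the iterate has exact order $r_m^{-n}$, with an explicit $r_m<1$. For Lipschitz summands, the worst-case modulus of continuity, uniform in $n$, has exact order $(\log(1/\varepsilon))^{-1/2}$. Exponential growth also occurs for the three-block decomposition of isotropic total variation, given a suitable warm start and specially built images whose height grows linearly with the number of sweeps.

**Keywords:** Dual block methods; Dykstra's algorithm; Algorithmic stability; Total variation denoising

## 1. Introduction

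### 1.1. The basic setting

Let $\mathbb E$ be a Euclidean space. For data $b\in\mathbb E$, consider

$$(\mathrm P_b)\qquad \min_{x\in\mathbb E}\Big\{\tfrac12\|x-b\|^2+\sum_{i=1}^m\psi_i(x)\Big\}.$$

**Assumption 1.** The functions $\psi_i$ are closed, proper and convex, and the relative interiors of their domains have a common point.

The solution $x^*(b)$ is a $1$-Lipschitz function of $b$. The dual problem is to minimize

$$H(\mathbf y)=\tfrac12\Big\|b-\sum_{i=1}^m\mathbf y_i\Big\|^2+\sum_{i=1}^m\psi_i^*(\mathbf y_i),\qquad \mathbf y\in\mathbb E^m .$$

Beck, Tetruashvili, Vaisbourd and Shemtov [4] study cyclic block minimization of $H$, which they call DAM-C. They prove an $O(1/k)$ bound on the squared primal error after $k$ sweeps, and apply the method to isotropic total variation (TV) denoising through a splitting into three blocks.

In practice the method is stopped after some number $n$ of block steps, so the denoiser actually used is a map $b\mapsto x_n(b)$. How much of the stability of $x^*$ does this map keep? We use two measures. In both, the suprema range over all dimensions, and the two runs share their initialization.

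- $L_m(n)$ is the supremum of $\|x_n(b)-x_n(b')\|/\|b-b'\|$ over all instances and all $b\ne b'$.
- $\Omega_m(\varepsilon)$ is the supremum of $\|x_n(b)-x_n(b')\|$ over all $n$, all $\|b-b'\|\le\varepsilon$, and all instances with $1$-Lipschitz $\psi_i$ and zero initialization.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $m$.

### 1.2. Paper layout

Section 2 describes the method and shows how to realize a prescribed difference of two runs. Section 3 determines $L_m$ and $\Omega_m$ up to constants for every $m\ge3$. For three blocks, the growth factor is $(8/7)^{3/2}\approx1.22$ per sweep. By contrast, growth is $O(\sqrt n)$ for two blocks and, in root mean square, for random order. The efficiency estimates in [4] have the same order for all three variants. Section 4 proves that the warm-started TV method of [4] is itself exponentially sensitive. In all lower bounds, the instance may depend on the number of steps.

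### 1.3. Literature review

For indicator functions, DAM-C is Dykstra's algorithm [5,9]. Its convergence rates are studied in [3,4,14], among many other works, and its stalling in [2]. These results concern a single run. We know of no earlier growing lower bound on its Lipschitz constant with respect to the data. Lipschitz constants of other truncated proximal algorithms are estimated in [7,10], where they measure the robustness of unrolled networks.

The closest results concern other methods. Attia and Koren [1] proved that Nesterov's method is exponentially sensitive to its initialization, by making the Hessian vary along the trajectory. Vansover-Hager et al. [13] did the same for mirror descent with a nonquadratic regularizer, using one coordinate as a clock. Lemma 2.1 uses both ideas, together with convex interpolation as in [12]. Our method has no momentum and its geometry is Euclidean. The growth comes from the cyclic order, and we obtain its exact exponential rate and the exact order at which it saturates.

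The upper bound in Theorem 3.1 is an exponentially weighted circle criterion, in the spirit of [11]. Section 4 relies on products of oblique projections, which also govern the Lipschitz continuity of the Skorokhod map [8].

## 2. The method and its difference sequences

### 2.1. The method

We number the block steps consecutively and put $\psi_n=\psi_i$ for $n\equiv i\pmod m$.

> **DAM-C.** *Initialization.* $y_{1-m},\dots,y_0\in\mathbb E$.
>
> *General step* $(n=1,2,\dots)$.
> $$y_n=\operatorname{prox}_{\psi_n^*}\Big(b-\sum_{j=1}^{m-1}y_{n-j}\Big),\qquad x_n=b-\sum_{j=0}^{m-1}y_{n-j}.$$

Given the second formula, the first is equivalent to $x_n\in\partial\psi_n^*(y_n)$. For $(\mathrm P_b)$ this scheme is also the method DBPG-C of [4], whose $k$th primal iterate is $x_{mk}$.

Consider two runs with data $b$ and $b'$. Put $d=b-b'$, $u_n=x_n(b)-x_n(b')$ and $v_n=y_n(b)-y_n(b')$. By monotonicity of $\partial\psi_n^*$,

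$$v_n=0\quad(n\le0),\qquad u_n=d-\sum_{j=0}^{m-1}v_{n-j},\quad \langle u_n,v_n\rangle\ge0\quad(n\ge1).\tag{2.1}$$

### 2.2. Realization of difference sequences

We identify $\mathbb C$ with $\mathbb R^2$ and write

$$p(w)=1+w+\dots+w^{m-1},\qquad \omega=e^{2\pi \mathrm i/m}.$$

**Lemma 2.1.** *For $m\ge2$ there is $\gamma>0$ with the following property. Let $N\ge m$, and let $d,u_n,v_n\in\mathbb R^D$ satisfy (2.1) and $\|v_n\|\le1$ for $n\le N$. Suppose that some numbers $G_1,\dots,G_N$ satisfy*

$$G_n-G_l+|\langle u_n,v_l\rangle|-\langle u_n,v_n\rangle\le\gamma\,\frac{(n-l)^2}{N^3}\qquad\text{whenever } n\equiv l\!\!\pmod m.\tag{2.2}$$

*Then there is an instance in $\mathbb R^{D+2}$, with $1$-Lipschitz $\psi_i$ and zero initialization, and there are $b,b'$ such that*

$$\|b-b'\|=\|d\|/4,\qquad \|x_N(b)-x_N(b')\|=\|u_N\|/4 .$$

**Proof.** Since $\omega$ is a simple zero of $p$, for small $a>0$ the equation $p(w)=-a$ has a solution $w=\omega e^{\chi}$ with $|\chi|\asymp a$. Take $a=a_0/N$, with $a_0=a_0(m)$ so small that $|\chi|N\le1/2$. Put $s_n=w^{-n}$. Then $|s_n|\le2$ for $|n|\le N$, and

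$$as_n+\sum_{j=0}^{m-1}s_{n-j}=0 .$$

For $n\equiv l$ in $[1,N]$ we have $|s_n-s_l|=|e^{-\chi n}-e^{-\chi l}|\ge c|n-l|/N$. We can therefore choose $\gamma=\gamma(m)$ with $\frac a4|s_n-s_l|^2\ge\gamma(n-l)^2/N^3$.

On the closed ball of radius $4$ in $\mathbb C\times\mathbb R^D$ define

$$\Psi_i(s,v)=\max_{1\le n\le N,\ n\equiv i}\Big\{\frac a2|s|^2-\frac a4|s-s_n|^2+G_n+|\langle u_n,v\rangle|-\langle u_n,v_n\rangle\Big\},$$

and set $\Psi_i=\infty$ outside the ball. This function is closed and convex, and $\psi_i=\Psi_i^*$ is $4$-Lipschitz.

Let $l\equiv i$. By (2.2), the maximum at $(s_l,\pm v_l)$ is attained at $n=l$. Since $\langle u_l,v_l\rangle\ge0$, it follows that

$$(as_l,\pm u_l)\in\partial\Psi_i(s_l,\pm v_l).$$

Thus DAM-C with data $(0,\pm d)$ and initialization $(s_n,0)$, $-m<n\le0$, produces $x_n=(as_n,\pm u_n)$ for $n\le N$.

Replace $\psi_i$ by $\psi_i-\langle y_{i-m},\cdot\rangle$ and subtract $\sum_i y_{i-m}$ from the data. The same $x_n$ now arise from zero initialization, and the functions are $6$-Lipschitz. Finally, replace $\psi_i(x)$ by $\psi_i(8x)/64$ and divide the data by $8$. This divides the iterates and the Lipschitz constants by $8$. □

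Every finite solution of (2.1), multiplied by a small enough factor, satisfies (2.2) with $G_n=0$. Hence, for $N\ge m$, $L_m(N)$ equals the supremum of $\|u_N\|/\|d\|$ over the solutions of (2.1) with $d\neq0$.

## 3. Stability analysis

### 3.1. The exact growth rate

Define

$$r_m=\min\{|w|:\operatorname{Re}p(w)=0\}.$$

For $m\ge3$, the function

$$\operatorname{Re}p(e^{\mathrm it})=\frac{\sin(mt/2)}{\sin(t/2)}\cos\frac{(m-1)t}2$$

changes sign at $t=2\pi/m$. As $p(0)=1$, this gives $0<r_m<1$. For $m=3$ we have $\operatorname{Re}p(w)=2(\operatorname{Re}w+\frac14)^2+\frac78-|w|^2$, so $r_3=\sqrt{7/8}$.

**Theorem 3.1.** *Let $m\ge3$. Then*

$$c\,r_m^{-n}\le L_m(n)\le C\,r_m^{-n}\qquad(n\ge m).$$

*The upper bound holds for all $n\ge1$. The lower bound holds already in $\mathbb R^5$, with $1$-Lipschitz $\psi_i$ and zero initialization.*

**Proof.** Write $r=r_m$. The trigonometric polynomial $\operatorname{Re}p(re^{\mathrm it})$ is nonnegative and has degree $m-1$. By the Fejér–Riesz theorem it equals $|\sum_{j=0}^{m-1}q_je^{\mathrm ijt}|^2$, with real $q_j$ and $q_{m-1}\ne0$.

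Take a solution of (2.1) and fix $N$. Let $a_n=r^nv_n$ for $n\le N$ and $a_n=0$ for $n>N$. Comparing coefficients, and then using $r^{2n}\langle u_n,v_n\rangle\ge0$, we get

$$\sum_{n}\Big\|\sum_{j=0}^{m-1}q_ja_{n-j}\Big\|^2=\sum_{n=1}^N\sum_{j=0}^{m-1}r^j\langle a_{n-j},a_n\rangle\le\sum_{n=1}^Nr^n\langle d,a_n\rangle .$$

Keeping only the term $n=N+m-1$ on the left gives

$$q_{m-1}^2\,r^{2N}\|v_N\|^2\le\frac{r\|d\|}{1-r}\max_{n\le N}r^n\|v_n\|.$$

This holds for every $N$, so $r^n\|v_n\|\le C\|d\|$ for all $n$. The upper bound follows from (2.1).

For the lower bound, choose $w$ with $|w|=r$ and $\operatorname{Re}p(w)=0$. The zeros of $p$ lie on the unit circle, so $p(w)\ne0$. In $\mathbb C\times\mathbb R$ put

$$d=(0,1),\qquad v_n=(\epsilon w^{-n},1/m)\quad(1\le n<m),\qquad v_n=(\epsilon w^{-n},0)\quad(n\ge m),$$

and define $u_n$ by (2.1). For $n<m$ we have $\langle u_n,v_n\rangle\ge m^{-2}-C\epsilon^2$, which is positive for a fixed small $\epsilon>0$. For $n\ge m$ the first component of $u_n$ is $-\epsilon p(w)w^{-n}$. Hence $\langle u_n,v_n\rangle=0$ and $\|u_n\|\ge\epsilon|p(w)|r^{-n}$. Apply Lemma 2.1 after scaling. □

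### 3.2. The modulus of continuity

Theorem 3.1 leaves open whether the growth stops while the two runs are still extremely close. The next result shows that they can separate by the full order $n^{-1/2}$ of the convergence error.

**Theorem 3.2.** *Let $m\ge3$.*

*(a) For every $N\ge2m$ there is an instance in $\mathbb R^7$, with $1$-Lipschitz $\psi_i$ and zero initialization, and there are $b,b'$ such that*

$$\|b-b'\|\le Ce^{-cN},\qquad \|x_N(b)-x_N(b')\|\ge c/\sqrt N .$$

*(b) $\Omega_m(\varepsilon)\asymp(\log(1/\varepsilon))^{-1/2}$ as $\varepsilon\to0$.*

**Proof.** (a) We build a difference sequence that first grows exponentially and then like a power.

The number $A=\sum_{j=0}^{m-1}j\omega^{-j}=m/(\omega^{-1}-1)$ is not real. So there is $\alpha\in\mathbb C$ with $\operatorname{Re}\alpha=3/2$ and $\operatorname{Re}(A\alpha)=2$. For small $\delta>0$ put

$$\phi(t)=\begin{cases}e^{\delta(t-N/2)},&t\le N/2,\\ 1+\delta(t-N/2),&t\ge N/2,\end{cases}\qquad \rho=\max\{1,\phi\},\quad \mu=\delta/\rho,\quad \eta=\phi^\alpha .$$

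Then $\eta'=\alpha\mu\eta$, and $|\eta''|\le C\mu^2|\eta|$ almost everywhere. On an interval of length $m$, both $\mu$ and $|\eta|$ vary by a bounded factor. Let $\kappa=\sqrt{\delta\mu(N)}$ and

$$P_1(t)=-\sum_{j=0}^{m-1}\omega^{-j}\eta(t-j),\qquad P_2(t)=-\sum_{j=0}^{m-1}\eta(t-j),\qquad U=P_1+\kappa^2P_2 .$$

We have $\sum_j\omega^{-j}=0$, and $\kappa^2\le\delta\mu(t)$ for $t\le N$. Taylor's formula therefore gives, for $t\le N$,

$$U=(A\alpha+O(\delta))\mu\eta,\qquad |U'|\le C\mu^2|\eta|,\qquad P_2=-(m+O(\delta))\eta .$$

Fix $\delta=\delta(m)\le1$ so small that $\langle U,\eta\rangle\ge\mu|\eta|^2$ and $|P_2|\ge|\eta|$. Then

$$|\eta|\le\rho^{3/2},\qquad |U|+|\eta'|\le C\rho^{1/2},\qquad |U'|\le C\rho^{-1/2}.\tag{3.1}$$

In $\mathbb C^2$ define

$$\hat v_n=(\omega^n\eta(n),\kappa\eta(n)),\qquad \hat u_n=-\sum_{j=0}^{m-1}\hat v_{n-j}=(\omega^nP_1(n),\kappa P_2(n)).$$

For $n\equiv l$ we have $\langle\hat u_n,\hat v_l\rangle=\langle U(n),\eta(l)\rangle$. Let $G_n=\int_0^n\langle U,\eta'\rangle\,dt$. We claim that for $n,l\in[1,N]$ with $h=|n-l|\ge1$,

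$$E_\pm:=G_n-G_l\pm\langle U(n),\eta(l)\rangle-\langle U(n),\eta(n)\rangle\le Ch^2.\tag{3.2}$$

If $h>\rho(n)/2$, then $\rho\le3h$ between $n$ and $l$. By (3.1), the difference $G_n-G_l$ and both inner products are $O(h^2)$.

If $h\le\rho(n)/2$, then $\rho(n)=\phi(n)$, and $\rho\asymp\rho(n)$ between $n$ and $l$. By (3.1),

$$E_+=\int_n^l\langle U(n)-U(t),\eta'(t)\rangle\,dt\le Ch^2,$$

$$E_-=E_+-2\langle U(n),\eta(l)\rangle\le Ch^2-2\delta\rho(n)^2+C\rho(n)h\le C'h^2 .$$

This proves (3.2).

We now correct the start of the sequence. Let $\beta=C_0e^{-3\delta N/4}$. In $\mathbb C^2\times\mathbb R$ put

$$d=(0,\beta),\qquad v_n=(\hat v_n,\beta/m)\quad(1\le n<m),\qquad v_n=(\hat v_n,0)\quad(n\ge m),$$

and define $u_n$ by (2.1). For $|n|\le m$ we have $\|\hat v_n\|\le Ce^{-3\delta N/4}$. Hence, for a large constant $C_0$ and $1\le n<m$,

$$\langle u_n,v_n\rangle\ge\beta^2/m^2-Ce^{-3\delta N/2}\ge0 .$$

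For $n\ge m$ we have $\langle u_n,v_n\rangle=\langle\hat u_n,\hat v_n\rangle\ge0$. So (2.1) holds, and the left side of (2.2) vanishes when $n=l$. The correction changes each inner product by $O(\beta N^{3/2})=O(1)$. By (3.2), the left side of (2.2) is thus at most $C(n-l)^2$.

Multiply $d,u_n,v_n$ by $c_0N^{-3/2}$ and $G_n$ by $c_0^2N^{-3}$. For a small constant $c_0$, the hypotheses of Lemma 2.1 hold. Moreover $\|d\|\le Ce^{-cN}$, and

$$\|u_N\|\ge c_0N^{-3/2}\kappa|\eta(N)|\ge cN^{-1/2},$$

because $\kappa\asymp N^{-1/2}$ and $|\eta(N)|\asymp N^{3/2}$.

(b) The lower bound follows from (a) with $N\asymp\log(1/\varepsilon)$.

For the upper bound we need the known sublinear rate with a constant independent of $b$, so we recall the argument (cf. [3,4]). Let $\mathbf y^k=(y_{mk-m+i})_{i=1}^m$, $h_k=H(\mathbf y^k)-\min H$ and $\Delta_k=\|\mathbf y^k-\mathbf y^{k-1}\|$. The vector $(x_{mk-m+i}-x_{mk})_{i=1}^m$ lies in $\partial H(\mathbf y^k)$ and has norm at most $C\Delta_k$. Each $\operatorname{dom}\psi_i^*$ lies in the unit ball, so $h_k\le C\Delta_k\le C'$ for $k\ge1$. Strong convexity in each block gives

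$$h_k-h_{k+1}\ge\tfrac12\Delta_{k+1}^2\ge ch_{k+1}^2,$$

whence $h_k\le C/k$.

By [4, Theorem 3.1], $\|b-\sum_i\mathbf y_i-x^*(b)\|^2\le2(H(\mathbf y)-\min H)$. Since no block step increases $H$, we get $\|x_n(b)-x^*(b)\|\le C/\sqrt n$ for $n\ge m$. Thus, for $\|b-b'\|\le\varepsilon$,

$$\|x_n(b)-x_n(b')\|\le\varepsilon+C/\sqrt n.\tag{3.3}$$

Use Theorem 3.1 when $r_m^{-n}\le\varepsilon^{-1/2}$, and (3.3) otherwise. □

### 3.3. Two blocks and random order

The following elementary bounds are included for comparison.

**Proposition 3.3.** *(a) $L_2(n)\le(1+\sqrt n)/2$, and $\Omega_2(\varepsilon)=O(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

*(b) Suppose that the blocks are drawn independently and uniformly, with the same draws in both runs. Then for fixed $b,b'$,*

$$\mathsf E\|x_n(b)-x_n(b')\|^2\le\Big(1+\frac n{2m}\Big)\|b-b'\|^2 .$$

**Proof.** (a) Put $w_n=v_n-d/2$, so that $u_n=-w_n-w_{n-1}$. Then

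$$\|w_n\|^2-\|w_{n-1}\|^2=\langle u_n,d-u_n\rangle-2\langle u_n,v_n\rangle\le\|d\|^2/4 .$$

Hence $\|w_{n-1}\|\le\sqrt n\,\|d\|/2$. Now use $\|u_n\|\le\|u_n+v_n\|=\|d/2-w_{n-1}\|$. Combining the result with (3.3) bounds $\Omega_2$.

(b) Let $\mathbf v\in\mathbb E^m$ and $u=d-\sum_j\mathbf v_j$ be the current differences. A step on block $i$ gives $u^++\mathbf v_i^+=u+\mathbf v_i$ and $\langle u^+,\mathbf v_i^+\rangle\ge0$. So $\|u\|^2+\|\mathbf v\|^2$, initially $\|d\|^2$, increases by at most $2\langle u,\mathbf v_i\rangle$. The average of this over $i$ is $\frac2m\langle u,d-u\rangle\le\|d\|^2/(2m)$. □

| Method | Amplification after $k$ sweeps ($mk$ steps) | Remarks |
|---|---|---|
| Cyclic, $m=2$ | $\le(1+\sqrt{2k})/2$ | Worst case |
| Random, any $m$ | $\le\sqrt{1+k/2}$ | Root mean square, fixed pair |
| Cyclic, $m=3$ | $\asymp(8/7)^{3k/2}$ | Worst case |
| Cyclic, $m\ge3$ | $\asymp r_m^{-mk}$ | Worst case |

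## 4. Total variation denoising

The functions in Section 3 were built for the purpose. In TV denoising the functions are given, and only the image and the initialization can be chosen.

### 4.1. The decomposition

The *stencil* $S(i,j)$ is the ordered triple of pixels $(i,j),(i,j+1),(i+1,j)$. The regularizer is the sum over all stencils of

$$\theta\sqrt{(x_{i,j}-x_{i,j+1})^2+(x_{i,j}-x_{i+1,j})^2}.$$

Each term is the support function of the filled ellipse

$$K=\{(a+a',-a,-a'):a^2+a'^2\le\theta^2\},$$

which lies in the plane $Z\subset\mathbb R^3$ of vectors with zero sum. In the last row and column the stencils are truncated, and $K$ is replaced by a segment or a point.

Give $S(i,j)$ the *colour* $j-i+1$ modulo $3$, taken in $\{1,2,3\}$. Stencils of one colour are disjoint. The functions $\psi_1,\psi_2,\psi_3$ of [4] are the sums over the three colours.

A dual vector is a family $z=(z_t)$ indexed by stencils, with $z_t$ viewed as an image supported on $t$. Let $z^{(i)}$ be the sum of the $z_t$ of colour $i$, and let $\Sigma z=\sum_tz_t$. One sweep performs

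$$z_t\leftarrow P_K\Big(\big(b-\textstyle\sum_{t'\ne t}z_{t'}\big)\big|_t\Big)\tag{4.1}$$

for the colours $1,2,3$ in turn, where $P_K$ is the projection onto $K$. We call its argument the *input* of $t$. The output after $k$ sweeps is $x_{3k}=b-\Sigma z$.

**Theorem 4.1.** *There are absolute constants $\lambda>1$ and $n_0$ with the following property. Let $\theta>0$ and $k\ge n_0$, and let the grid have at least $3k+n_0$ rows and $n_0$ columns. Then there are an image $b_0$ and a dual optimal solution $z^*$ for $b_0$ such that, for DAM-C initialized at $z^*$, every neighbourhood of $b_0$ contains a point where $b\mapsto x_{3k}(b)$ has a Jacobian of norm at least $\lambda^k$.*

The proof uses the *linear scheme* obtained from (4.1) by replacing $P_K$ with a matrix $Q_t$, which may depend on the sweep. We build a circuit of stencils that carries a plane of dual vectors invisible in the output (Section 4.2). Closing certain switches in turn rotates and stretches a vector in this plane (Section 4.3). Distant pixels of the image then operate the switches (Section 4.4).

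### 4.2. A circuit of stencils

Let $M$ be a large integer, $R=2M-2$ and $L=3R+2$. Translation along the main diagonal preserves colours, so we may use negative coordinates. Consider the closed lattice paths with corners

$$\Gamma_1:\ (0,0)\to(0,L)\to(-L,L)\to(0,0),$$

$$\Gamma_2:\ (1,1)\to(1,L+3)\to(-L-6,L+3)\to(2,-5)\to(2,0)\to(1,1).$$

Each elementary edge is horizontal, vertical or antidiagonal, and lies in exactly one stencil. Call the third pixel of that stencil its *apex*. Let $\mathcal N$ be the set of these stencils and $W$ the set of their pixels.

```
column   -5        0               L
row -2    . . . o 2 . o 1 . . . . . 1 o . 2 o
row -1    . . o 2 . o 1 . . . . . . 1 o . 2 o
row  0    . o 2 . . 1 1 1 1 1 1 1 1 1 . . 2 o
row  1    o 2 . . . o 2 2 2 2 2 2 2 2 2 2 2 .
row  2    2 2 2 2 2 2 o o o o o o o o o o . .
row  3    o o o o o . . . . . . . . . . . . .
```

**Fig. 1.** The lower part of $W$ for $L=8$, columns $-5$ to $12$. The digits mark $\Gamma_1$ and $\Gamma_2$, and "o" marks the other pixels of $W$.

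For $-L-6\le i\le-1$, row $i$ of $W$ consists of the columns $-4-i,\,-3-i,\,L+3,\,L+4$, together with $-1-i,\,-i,\,L,\,L+1$ if $i\ge-L$. Two facts can be read from this list and Fig. 1.

- The only stencils contained in $W$ are those of $\mathcal N$.
- Every apex belongs to only one stencil of $\mathcal N$, except for the pixels $(1,j)$ with $0\le j<L$. Pixel $(1,0)$ belongs to $S(0,0)$ and $S(1,0)$. For $1\le j<L$, pixel $(1,j)$ belongs to $S(1,j-1)$, $S(1,j)$ and $S(0,j)$. No other pixel belongs to three stencils of $\mathcal N$.

Let $\beta_1,\dots,\beta_R$ enumerate the numbers $\pm\frac\pi2(j/M)^{1/3}$, $1\le j<M$. Define $g_0,\dots,g_L$ by

$$g_1=1+\sqrt M,\qquad g_{3r+1}=\cot\beta_r\quad(1\le r\le R),\qquad g_j=1\ \text{ otherwise}.$$

These numbers are nonzero, $g_0=g_L=1$, and $\sum_jg_j^2=O(M)$.

Define $\xi:W\to\mathbb R$ as follows. Set $\xi(0,j)=1/g_j$ for $0\le j\le L$. Set $\xi=1$ on the stencils of the other two sides of $\Gamma_1$, and at the pixels $(2,3r+1)$, $1\le r\le R$. Set $\xi=0$ elsewhere. Put

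$$Y_t=\{a\in Z:\langle\xi|_t,a\rangle=0\}\quad(t\in\mathcal N),\qquad Y_t=\{0\}\quad(t\notin\mathcal N).$$

The *switches* are the stencils $t_r=S(1,3r)$, $1\le r\le R$. They have colour $3$, and $\xi$ vanishes on them. With $\nu=(1,0,-1)$, let

$$V=\{z:\ z_t\in Y_t\text{ for all }t,\ \Sigma z=0\},\qquad V_r=\{z\in V:\langle\nu,z_{t_r}\rangle=0\}.$$

The order of the sweep enters through the nonsymmetric form

$$B(z',z)=\sum_{i\ge j}\langle z'^{(i)},z^{(j)}\rangle .$$

**Lemma 4.2.** *For large $M$, the $V_r$ are distinct lines. After renumbering the switches, they are spanned by vectors $v_r$ with $B(v_r,v_r)=1$ and*

$$\Lambda:=|B(v_1,v_R)|\prod_{r=1}^{R-1}|B(v_{r+1},v_r)|>1 .$$

*Each $v_r$ is nonzero on every stencil of the vertical side of $\Gamma_1$.*

**Proof.** An element of $V$ vanishes at every unshared apex. A stencil with such an apex thus carries a flow along its edge, that is, entries $e$ and $-e$ at the tail and the head.

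Balance at the pixels of row $0$ gives $z_{S(0,j)}=(f_j,-f_{j+1},f_{j+1}-f_j)$ for $0\le j<L$. Membership in $Y_t$ means $f_j/g_j=f_{j+1}/g_{j+1}$. So $f_j=g_jw$ for some $w\in\mathbb R$, and the rest of $\Gamma_1$ carries the flow $w$.

Next, $z_{S(1,0)}=(f_0-f_1,-e_0,e_0+f_1-f_0)$ and $z_{S(1,j)}=(e_j,-e_j,0)$ for $1\le j<L$. Balance at the pixels $(1,j)$ gives, for some $s\in\mathbb R$,

$$e_j=s-g_{j+1}w\qquad(0\le j<L).$$

The rest of $\Gamma_2$ carries the flow $s-w$, which balances at $(2,0)$. Hence $V$ is a plane with coordinates $(s,w)$, and $V_r$ is the line through $(\cos\beta_r,\sin\beta_r)$. These lines are distinct, and $w\ne0$ on $V_r\setminus\{0\}$.

For $z,z'\in V$, the relation $\Sigma z=\Sigma z'=0$ gives

$$B(z,z)=\tfrac12\sum_t\|z_t\|^2,\qquad B(z',z)-B(z,z')=\langle z'^{(2)},z^{(1)}\rangle-\langle z'^{(1)},z^{(2)}\rangle .$$

The first expression is $\asymp M(s^2+w^2)$. The upper bound uses $\sum g_j^2=O(M)$, and the lower bound uses the two vertical sides.

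The second expression is a sum over pixels of determinants of two zero-sum triples. Such a determinant is unchanged by a cyclic permutation of the colours. It vanishes at a pixel lying in at most two stencils of $\mathcal N$. At $(1,j)$, $1\le j<L$, it equals

$$e'_{j-1}e_j-e'_je_{j-1}=(g_j-g_{j+1})(s'w-w's).$$

The sum telescopes to $\sqrt M\,(s'w-w's)$.

Choose coordinates on $V$ that are orthonormal for $B(z,z)$. With a suitable orientation,

$$B(z',z)=z'\cdot z+\kappa\det(z,z'),\qquad \kappa\asymp M^{-1/2}.$$

Number the lines counterclockwise, and let $\alpha_1,\dots,\alpha_R$ be the angles between consecutive lines, so that $\sum\alpha_r=\pi$.

In the coordinates $(s,w)$, the angle across $\beta=0$ is $\pi M^{-1/3}$ and the angle across $\beta=\pi/2$ is $O(1/M)$. The others are $O(M^{-1/3}j^{-2/3})$, two for each $j$. The change of coordinates has bounded condition number, so $\sum\alpha_r^2=O(M^{-2/3})$. Therefore

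$$\log\Lambda=\sum_r\log(\cos\alpha_r+\kappa\sin\alpha_r)=\pi\kappa+O(M^{-2/3}),$$

which is positive for large $M$. □

From now on $M$ is fixed. After the renumbering we write $t_r=S(1,J_r)$, where the $J_r$ are distinct positive multiples of $3$.

### 4.3. Growth under switching

In *mode $r$*, let $Q_{t_r}$ be the orthogonal projection onto $Z\cap\nu^\perp$. For every other $t$, let $Q_t$ be the orthogonal projection onto $Y_t$.

**Lemma 4.3.** *There are $\lambda>1$ and an image $d\ne0$ supported on $W$ with the following property. For every large $k$ there are modes $r_1,\dots,r_k$ such that the linear scheme with data $d$, zero initialization and mode $r_l$ in sweep $l$ has output of norm at least $2\lambda^k\|d\|$.*

**Proof.** Only the components in $\mathcal N$ matter, so nothing depends on the grid size. Let $T_r$ be one sweep in mode $r$ with zero data. We first show that

$$T_r^hz\to\Pi_rz:=B(v_r,z)\,v_r\qquad(h\to\infty).\tag{4.2}$$

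After one sweep, each $z^{(i)}$ lies in the range $\mathcal Y_i$ of the projections of colour $i$. From then on, a step of colour $i$ projects $\Sigma z$ onto $\mathcal Y_i^\perp$. Since $\Sigma z\in\mathcal Y_1+\mathcal Y_2+\mathcal Y_3$ and the dimension is finite, $\Sigma z$ tends to zero geometrically. The increments of $z$ have the same norms as those of $\Sigma z$. So $z$ converges, and its limit lies in $V_r$.

For $z^+=T_rz$, the fact that $v_r^{(i)}\in\mathcal Y_i$ gives

$$\Big\langle v_r^{(i)},\ \sum_{j\le i}z^{+(j)}+\sum_{j>i}z^{(j)}\Big\rangle=0 .$$

Summing over $i$ and using $\Sigma v_r=0$ yields $B(v_r,z^+)=B(v_r,z)$. This identifies the limit and proves (4.2).

Let $\bar z$ agree with $v_1$ on one colour-$3$ stencil of the vertical side of $\Gamma_1$, and vanish elsewhere. Then $B(v_1,\bar z)=\|\bar z\|^2>0$. Put $d=\Sigma\bar z$. With data $d$, the vector $\bar z$ is a fixed point in every mode. The output from zero initialization is therefore

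$$\Sigma\,T_{r_k}\cdots T_{r_1}\bar z .$$

By (4.2), $\mathcal T_h=T_R^h\cdots T_1^h$ tends to $\Pi_R\cdots\Pi_1$. This limit has rank one, has the eigenvector $v_R$ with an eigenvalue of modulus $\Lambda>1$, and does not annihilate $\bar z$. For large $h$, then, $\mathcal T_h$ has a simple dominant eigenvalue $\lambda_h$ with $|\lambda_h|>1$. The vector $z_h=\lim_{q\to\infty}\lambda_h^{-q}\mathcal T_h^q\bar z$ tends to a nonzero multiple of $v_R$ as $h\to\infty$.

The switch $t_1$ has colour $3$ and $v_R\notin V_1$. So $T_1$ changes exactly one component of $v_R$, and $\Sigma T_1v_R\ne0$. The powers of $T_R$ are bounded and fix $v_R$. We can thus fix $h$ so that

$$\inf_{l\ge0}\|\Sigma T_1T_R^lz_h\|>0 .$$

Write $k=qRh+l+1$ with $0\le l<Rh$, and use the schedule $T_1T_R^l\mathcal T_h^q$. For large $q$ its output has norm at least $c|\lambda_h|^q$. Any $\lambda$ with $1<\lambda<|\lambda_h|^{1/(Rh)}$ works. □

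### 4.4. Proof of Theorem 4.1

Choose $n_0$ so that Lemma 4.3 applies for $k\ge n_0$, and so that $W$ and the rows down to $3k+1$ fit in the interior of the grid. Fix $k$ and the schedule $r_1,\dots,r_k$.

*The base image.* For small $\eta>0$, let $x^*=\eta\xi$ on $W$. Off $W$, let $x^*$ take distinct values in $\{1/\eta,2/\eta,\dots\}$. Define $z^*$ as follows.

- If $x^*|_t$ is not constant, $z_t^*$ maximizes $\langle x^*|_t,\cdot\rangle$ over $K$.
- If $t$ is a switch, $z_t^*$ is the point of the ellipse $\partial K$ with outer normal $\nu$.
- Otherwise $z_t^*=0$.

Then $x^*|_t$ is normal to $K$ at $z_t^*$ for every $t$. Thus $z^*$ is dual optimal for $b_0=x^*+\Sigma z^*$, and is a fixed point of (4.1).

If $t$ is not a switch, $P_K$ is smooth near the input $x^*|_t+z_t^*$. Its Jacobian is zero for a truncated stencil. For a full stencil with $x^*|_t$ constant, it is the projection $P_Z$ onto $Z$. In the remaining case it is

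$$\frac{\tau_t\tau_t^\top}{1+\varkappa_t\|P_Z(x^*|_t)\|},\tag{4.3}$$

where $\varkappa_t$ is the curvature of $\partial K$ at $z_t^*$, and $\tau_t$ is a unit vector orthogonal to $(1,1,1)$ and to $x^*|_t$.

The curvature is bounded above and away from zero, and every stencil outside $\mathcal N$ has a pixel outside $W$. So, as $\eta\to0$, all these Jacobians tend to the projections onto $Y_t$.

*A smooth branch.* Modify the method at the switches. In sweep $l$, replace $P_K$ at $t_{r_l}$ by the nearest-point map onto the curve $\partial K$. At the other switches, replace it by $P_Z$. The modified method still fixes $z^*$ for the data $b_0$, and its output $\Phi(b)$ is smooth near $b_0$.

The derivative $D\Phi(b_0)$ is computed by a linear scheme with zero initialization. Its matrices tend to those of Lemma 4.3 as $\eta\to0$. Fix $\eta<1$ so small that

$$\|D\Phi(b_0)\|>\lambda^k.\tag{4.4}$$

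It remains to find open sets, arbitrarily close to $b_0$, on which $\Phi=x_{3k}$.

*Operating the switches.* Run the linear scheme of $D\Phi(b_0)$ with data $u$. Let $F_{r,l}(u)$ be the inner product of $\nu$ with the input of $t_r$ in sweep $l$. We claim that the functionals $F_{r,l}$, for $1\le r\le R$ and $1\le l\le k$, are linearly independent.

Let $J=J_{r'}$, and let $u$ be the unit image at the pixel $(3l'+1,J)$. On each stencil $S(i,J)$ with $2\le i\le3k$, the three values of $x^*$ are distinct. (For $i=2$, this is why we set $\xi(2,J+1)=1$.) Hence $\tau_t$, and so the matrix (4.3), has no zero entry there.

We show by induction that, after block step $n\le3l'-1$ and with $i=3l'+1-n$:

- all stencils $S(i',j)$ with $i'<i$ carry zero;
- among the stencils $S(i,j)$, only $S(i,J)$ carries a nonzero vector, and its entry at $(i,J)$ is nonzero.

For $n=1$ this holds because $S(3l',J)$ is the colour-$1$ stencil containing the pixel. For the induction step, the only stencils $S(i-1,j)$ meeting the support have $j\in\{J,J+1\}$. Of these, only $S(i-1,J)$ has the next colour. Its input is a nonzero multiple of $(0,0,1)$, which completes the induction.

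It follows that $F_{r,l}(u)=0$ if $l<l'$, or if $l=l'$ and $r\ne r'$, whereas $F_{r',l'}(u)\ne0$. These values form a triangular matrix with nonzero diagonal, which proves the claim.

Choose $u$ with $F_{r,l}(u)=1$ for $r=r_l$ and $F_{r,l}(u)=-1$ otherwise. Run the modified method with data $b_0+\epsilon u$, where $\epsilon>0$ is small. The ellipse has a smooth boundary with outer normal $\nu$ at $z^*_{t_r}$. So in sweep $l$, the $Z$-component of the input of $t_r$ lies outside $K$ if $r=r_l$, and in the relative interior of $K$ otherwise. In both cases the modified update equals $P_K$.

These finitely many conditions are open, so $\Phi=x_{3k}$ near $b_0+\epsilon u$. By (4.4) and the continuity of $D\Phi$, we have $\|Dx_{3k}(b_0+\epsilon u)\|>\lambda^k$ for all small $\epsilon>0$. □

Theorem 4.1 is a worst-case statement and makes no claim about natural images. The construction gives a value of $\lambda$ very close to $1$, while Theorem 3.1 shows that $\lambda\le(8/7)^{3/2}$. We have not determined the best $\lambda$, nor whether exponential growth occurs in TV denoising with zero initialization.
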